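# Multi-Server Coded Caching with Random Topology and Many Users: The Storage–Latency Trade-off Within a Factor $O(\rho^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $P$ servers, each storing $M_S$ files' worth of a library of $N$ files, and $K$ users with caches of size $M_U$. After placement, each user is attached to $\rho$ randomly chosen servers, $2\le\rho<P$. Assume that $N\ge K\ge\binom P\rho\ln\binom P\rho$ and that $t=KM_U/N<K$ is an integer. For every $M_S\ge N/\rho$, we determine the optimal average delivery latency within a factor $O(\rho^2)$. This holds for successive and for parallel transmissions, with no restriction on the codes. The scheme of Mital, Gündüz and Ling has successive latency of order $\frac{K-t}{t+1}\min\{P/\rho,\,t+1\}$ at $M_S=N/\rho$. We show that a storage surplus of $N(t+1)^{1-1/\rho}/\binom{P-1}{\rho-1}$ replaces the term $t+1$ in this minimum by $(t+1)^{1/\rho}$, and that further storage gains at most an absolute constant factor. For scalar $(P,\rho-z)$ MDS storage with zero-error linear delivery, the optimal term is $(t+1)^{1/(z+1)}$, up to factors depending on $\rho$. Hence minimum-cover delivery is suboptimal by an unbounded factor for every $z\ge1$.

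## I. Introduction

Coded caching lets one transmission serve many users with different demands. With a single server and $t=KM_U/N$, the scheme of Maddah-Ali and Niesen [1] has latency $T_0=(K-t)/(t+1)$. Mital, Gündüz and Ling [2] studied how much of this gain survives when the library is spread over $P$ small-cell base stations (SBSs), and each user reaches a random set of $\rho$ of them. Let $\alpha=\rho/P$. For $M_S=N/\rho$ and successive transmissions, they achieve the average latency

$$T_0\,\frac{1-(1-\alpha)^{t+1}}{\alpha}=\Theta\big(T_0\min\{1/\alpha,\ t+1\}\big),\tag{1}$$

and show that it is optimal under uncoded caching and maximum distance separable (MDS) storage. For $M_S=N/(\rho-z)$, they send each multicast message through a minimum cover of its users, and argue that this is also optimal under MDS storage.

In this work, we determine the order of the optimal latency for all $M_S\ge N/\rho$, provided that there are many users. Write $M_S=N(1/\rho+\epsilon)$. For $2\le\rho<P$, $N\ge K\ge\binom P\rho\ln\binom P\rho$ and integer $t<K$, Theorem 4 shows that the optimum over all schemes is, within a factor $O(\rho^2)$,

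$$T_0\Phi,\qquad\text{where}\quad \Phi\triangleq\min\left\{\frac1\alpha,\ \max\left\{(t+1)^{1/\rho},\ \frac{t+1}{1+\epsilon\binom{P-1}{\rho-1}}\right\}\right\}.\tag{2}$$

At $\epsilon=0$ this has the order of (1), but a small surplus changes it sharply. For fixed $\rho$ and $t+1=P\to\infty$, minimum-cover delivery needs $\Omega(T_0P)$ at every storage capacity. A surplus $\epsilon$ that tends to zero already achieves $O(T_0P^{1/\rho})$.

The users in our scheme cancel interference from one server by listening to the others. This requires dependence among the server contents, whereas a small surplus forces any $\rho$ of them to be almost independent. We meet both requirements with a storage code built from the enveloping algebra of a nilpotent Lie algebra.

We also treat the MDS storage of [2] under the same assumptions on the parameters. Theorem 6 shows that, among zero-error schemes with linear delivery, the optimum is $\Theta_\rho(T_0\min\{1/\alpha,(t+1)^{1/(z+1)}\})$. This agrees with [2] for $z=0$, and disproves the optimality of minimum covers for $z\ge1$.

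In related work, Bayat, Wan and Caire [3] optimize the routing of the multicast messages over a random topology. Lemma 12 shows that, for fixed $\rho$, routing does not change the order of (1). The closest scheme to ours is that of Wan, Ji, Piantanida and Tuninetti [4] for combination networks, where the topology is fixed and every link can carry any function of the library. They introduced a first delivery phase that creates side information for a second one, and obtained a total load of at most $T_0(1+t/\rho)$. Both of our schemes use this two-phase idea. Our scheme for MDS storage also adapts the multi-access delivery of Muralidhar, Katyal and Rajan [5].

Cut-set bounds over subsets of relays appear in [6], [7]. Our lower bounds combine such cuts with averaging over demands, as in [8], and with conditionally independent copies, a device due to Zhang and Yeung [9].

***Notations.*** We write $[j]=\{1,\dots,j\}$ and $[i:j]=\{i,\dots,j\}$. Sets are calligraphic. Constants in $O_\rho$ and $\Theta_\rho$ depend only on $\rho$. The Hilbert series of a graded space $A=\bigoplus_{\ell\ge0}A_\ell$ is $\sum_\ell(\dim A_\ell)x^\ell$, and $A_\ell=0$ for $\ell<0$.

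## II. Problem Setting

We use the model of [2]. The files $W_1,\dots,W_N$ are independent and uniform, with $F$ bits each. User $k\in[K]$ hears the servers in a set $\mathcal Z_k$. The sets $\mathcal Z_1,\dots,\mathcal Z_K$, which form the *topology*, are independent and uniform among the $\rho$-subsets of $[P]$.

Throughout, $2\le\rho<P$, $N\ge K$, $t=KM_U/N\in[0:K-1]$ and $\epsilon=M_S/N-1/\rho\ge0$. We set

$$r=\rho-1,\quad B=\binom P\rho,\quad D=\binom{P-1}{r}=\alpha B,\quad \tau=(t+1)^{1/\rho},\quad m=\frac tK,\quad L=\frac K{t+1}.$$

Then $T_0=L(1-m)$, $L\ge1$ and $m\le1/L$. Also $B\ge\alpha^{-\rho}$, $D\ge\alpha^{-r}$ and $B\ge P\ge3$. Let $\nu$ denote the largest number of users that have the same server set.

### A. Formal Problem Statement

Server $p$ stores $Y_p$, of at most $M_SF$ bits, and user $k$ caches $V_k$, of at most $M_UF$ bits. These are arbitrary functions of the library. They depend neither on the topology nor on the demand vector $\mathbf d\in[N]^K$.

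Once the topology and $\mathbf d$ are revealed, server $p$ broadcasts a function $X_p$ of $Y_p$, of at most $R_pF$ bits. The function may depend on the topology and on $\mathbf d$, and $R_p$ may depend on the topology. User $k$ decodes $W_{d_k}$ from $V_k$ and $(X_p)_{p\in\mathcal Z_k}$. For every topology and every $\mathbf d$, the error probability must vanish along a sequence of file sizes $F\to\infty$.

The optimal average latencies for successive and parallel transmissions are

$$T^*_{sd}=\inf\mathbb E\Big[\sum_pR_p\Big],\qquad T^*_{pd}=\inf\mathbb E\Big[\max_pR_p\Big],$$

where the expectations are over the topology. Clearly $T^*_{sd}\le PT^*_{pd}$.

For $M_S=N/\rho$, the scheme of [2] gives a server with $q_p$ users the load

$$R_p=\frac{\binom K{t+1}-\binom{K-q_p}{t+1}}{\rho\binom Kt}\le\frac1\rho\min\{T_0,\ q_p(1-m)\}.\tag{3}$$

## III. Coded Distributed Storage and Caching Scheme

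Let $\gamma=(r-1)!$, and fix $x\in(0,1/\rho)$ with $\gamma x^r<\epsilon$. Let $\mathbb F$ be a finite field of characteristic two with more than $B$ elements. Choose $g_1,\dots,g_P\in\mathbb F^\rho$ such that any $\rho$ of them are linearly independent.

### A. Server Storage Placement

We use three classical facts, each valid over any field.

- In a free Lie algebra, the brackets containing each of $r$ given generators exactly once, and no other generator, span a space of dimension $(r-1)!$ [10, Ch. II].
- *Poincaré–Birkhoff–Witt (PBW)* [10, Ch. I]. The ordered monomials in an ordered basis of a Lie algebra $\mathfrak g$ form a basis of its enveloping algebra $U(\mathfrak g)$. In particular, if $\mathfrak h\subseteq\mathfrak g$ are graded, then $U(\mathfrak g)$ is a free right $U(\mathfrak h)$-module with a homogeneous basis.
- *Golod–Shafarevich* [11]. Suppose a graded associative algebra is presented by $\rho$ generators of degree one and $c_j$ relations of degree $j$, for $j\ge2$. Then its Hilbert series $h$ satisfies $h(x)\,(1-\rho x+\sum_jc_jx^j)\ge1$ coefficientwise.

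**Lemma 1.** *There exist a graded associative $\mathbb F$-algebra $A$ with $A_0=\mathbb F$, elements $v_1,\dots,v_P\in A_1$, central elements $\zeta_{\mathcal R,i}\in A_r$ indexed by the $r$-sets $\mathcal R\subset[P]$ and $i\in[\gamma]$, and a set $\mathcal B$ of homogeneous elements, with the following properties.*

*Let $\mathcal T_\ell$ be the set of pairs $(b,\mu)$ of total degree $\ell$, where $b\in\mathcal B$ and $\mu$ is a formal commutative monomial in the $\zeta_{\mathcal R,i}$. Put $a_\ell=\dim A_\ell$ and $\theta_\ell=|\mathcal T_\ell|$.*

*(a) $\zeta_{\mathcal R,i}\in\sum_{q\in\mathcal R}A_{r-1}v_q$.*

*(b) For every $\rho$-set $\mathcal Z$ and every $\ell$,*
$$A_\ell=\operatorname{span}\{b\mu:(b,\mu)\in\mathcal T_\ell\}+\sum_{q\in\mathcal Z}A_{\ell-1}v_q.$$

*(c) The series $a(x)=\sum a_\ell x^\ell$ and $\theta(x)=\sum\theta_\ell x^\ell$ converge, $\theta(x)\le a(x)$, and*
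$$x+\frac{\theta(x)}{\rho\,a(x)}<\frac1\rho+\epsilon.$$

*Proof.* Choose $J\ge r$ with $\gamma x^r+(\rho x)^{J+1}<\epsilon$. In the free Lie algebra on $v_1,\dots,v_P$, let $\zeta_{\mathcal R,1},\dots,\zeta_{\mathcal R,\gamma}$ be a basis of the multilinear brackets in $(v_q)_{q\in\mathcal R}$. Let $\mathfrak g$ be the quotient by the ideal generated by all $[\zeta_{\mathcal R,i},v_p]$ and all elements of degree $J+1$.

Then $\mathfrak g$ is graded and finite-dimensional, and the $\zeta_{\mathcal R,i}$ are central. They remain linearly independent, because the ideal lies in degrees above $r$. Put $A=U(\mathfrak g)$. In $A$, the element $\zeta_{\mathcal R,i}$ is a linear combination of words in $(v_q)_{q\in\mathcal R}$, which proves (a).

Let $\bar{\mathfrak g}$ be the quotient of $\mathfrak g$ by the span of the $\zeta_{\mathcal R,i}$. Let $\bar A=U(\bar{\mathfrak g})=A/\sum A\zeta_{\mathcal R,i}$, with Hilbert series $\bar a$. By PBW,

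$$a(x)=\bar a(x)\,(1-x^r)^{-\gamma\binom Pr}.\tag{4}$$

All Hilbert series in this proof converge on $[0,1)$, since the Lie algebras are finite-dimensional.

For a $\rho$-set $\mathcal Z$, let $\mathfrak h_{\mathcal Z}$ be the Lie algebra with generators $(v_q)_{q\in\mathcal Z}$, whose relations are the $\zeta_{\mathcal R,i}$ with $\mathcal R\subset\mathcal Z$ and all elements of degree $J+1$. The natural map $\mathfrak h_{\mathcal Z}\to\bar{\mathfrak g}$ is injective, since setting $v_p=0$ for $p\notin\mathcal Z$ defines a left inverse. The Hilbert series $h$ of $U(\mathfrak h_{\mathcal Z})$ does not depend on $\mathcal Z$. By PBW, the space $\bar A/\sum_{q\in\mathcal Z}\bar Av_q$ has Hilbert series $\bar a/h$.

For each $\ell$, the $B$ subspaces $\sum_{q\in\mathcal Z}\bar A_{\ell-1}v_q$ of $\bar A_\ell$ therefore have equal dimension. As $|\mathbb F|>B$, no vector space over $\mathbb F$ is a union of $B$ proper subspaces. We can thus choose, one vector at a time, a basis of a common complement. Lift these bases to homogeneous elements of $A$, and call the resulting set $\mathcal B$. Its generating series is $\bar a/h$, so (4) gives $\theta=a/h$.

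By construction, $A_\ell$ is spanned by the elements of $\mathcal B$ of degree $\ell$, the spaces $A_{\ell-1}v_q$ with $q\in\mathcal Z$, and the spaces $A_{\ell-r}\zeta_{\mathcal R,i}$. Apply (b) inductively to $A_{\ell-r}$. Centrality gives $A_{\ell-r-1}v_q\zeta_{\mathcal R,i}\subseteq A_{\ell-1}v_q$, and (b) follows.

Finally, $U(\mathfrak h_{\mathcal Z})$ is presented by $\rho$ generators, $\rho\gamma$ relations of degree $r$, and at most $\rho^{J+1}$ relations of degree $J+1$. Hence

$$\frac{\theta(x)}{a(x)}=\frac1{h(x)}\le1-\rho x+\rho\gamma x^r+(\rho x)^{J+1}.$$

For $r\ge2$ this is the Golod–Shafarevich inequality. For $r=1$ it holds because $h=1$. Together with $h(x)\ge1$ and the choice of $J$, it proves (c). ∎

Split each file $W_j$ into $\binom Kt$ equal segments $W_{j,\mathcal A}$, indexed by the $t$-sets $\mathcal A\subset[K]$. All segments are divided in the same way into *blocks*. A block of degree $\ell$ has $\gamma\rho a_\ell$ symbols, which we read as $\gamma$ linear maps

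$$f^1,\dots,f^\gamma:A_\ell\to\mathbb F^\rho.$$

The number of blocks of each degree is fixed in the proof of Theorem 2. For each block and each $i\in[\gamma]$, server $p$ stores

1. the restriction of $f^i$ to $A_{\ell-1}v_p$, and
2. the inner products $g_p\cdot f^i(b\mu)$ for all $(b,\mu)\in\mathcal T_\ell$.

This takes at most $\gamma(\rho a_{\ell-1}+\theta_\ell)$ symbols per block.

### B. User Cache Placement

As in [1], user $k$ caches all segments $W_{j,\mathcal A}$ with $k\in\mathcal A$. They occupy $mNF=M_UF$ bits.

### C. Delivery Phase

We describe the delivery for one block position, of degree $\ell$. For each $(t+1)$-set $\mathcal H\subseteq[K]$, let $f^1_{\mathcal H},\dots,f^\gamma_{\mathcal H}$ be the block in that position of the multicast message

$$M_{\mathcal H}=\sum_{k\in\mathcal H}W_{d_k,\mathcal H\setminus\{k\}}.$$

It suffices for user $k$ to learn $M_{\mathcal H}$ for all $\mathcal H\ni k$, since it caches every other summand. By linearity, server $p$ can compute items 1 and 2 for every $f^i_{\mathcal H}$.

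*First phase.* Server $p$ broadcasts the restriction of every $f^i_{\mathcal H}$ to $A_{\ell-1}v_p$. This takes at most $\binom K{t+1}\gamma\rho a_{\ell-1}$ symbols. By Lemma 1(a) and centrality, the following then holds.

> (∗) A user that hears all servers in $\mathcal R$ knows $f^{i'}_{\mathcal H}(b\mu)$, for all $\mathcal H$ and $i'$, whenever $\mu$ is divisible by some $\zeta_{\mathcal R,i}$.

*Second phase.* Let $p\notin\mathcal R$, $i\in[\gamma]$ and $(b,\mu)\in\mathcal T_\ell$. Define $\Lambda_{p,\mathcal R,i}(b,\mu)$ as the list of the symbols $g_p\cdot f^i_{\mathcal H}(b\mu)$ over all pairs $(k,\mathcal H)$ with $\mathcal Z_k=\mathcal R\cup\{p\}$ and $k\in\mathcal H$. Pad it with zeros to length $\nu\binom{K-1}t$. For each $(b,\omega)\in\mathcal T_{\ell+r}$, server $p$ broadcasts

$$\sum_{(\mathcal R,i):\ p\notin\mathcal R,\ \zeta_{\mathcal R,i}\mid\omega}\Lambda_{p,\mathcal R,i}\big(b,\ \omega/\zeta_{\mathcal R,i}\big).\tag{5}$$

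This takes $\nu\binom{K-1}t\theta_{\ell+r}$ symbols.

*Decoding.* Let $p\in\mathcal Z_k$ and $\mathcal R=\mathcal Z_k\setminus\{p\}$. To obtain $\Lambda_{p,\mathcal R,i}(b,\mu)$, user $k$ takes (5) with $\omega=\mu\zeta_{\mathcal R,i}$. In every other term, the monomial $\omega/\zeta_{\mathcal R',i'}$ is still divisible by $\zeta_{\mathcal R,i}$. The user knows these terms by (∗), and subtracts them.

For each $\mathcal H\ni k$, the user now has $g_p\cdot f^i_{\mathcal H}(b\mu)$ for all $\rho$ servers $p\in\mathcal Z_k$. It therefore has $f^i_{\mathcal H}(b\mu)$ for all $(b,\mu)\in\mathcal T_\ell$. From the first phase it also knows $f^i_{\mathcal H}$ on $\sum_{p\in\mathcal Z_k}A_{\ell-1}v_p$. By Lemma 1(b), it knows $f^i_{\mathcal H}$.

**Theorem 2.** *Let $0<x<1/\rho$, $\gamma x^r<\epsilon$ and $\delta>0$. For any number of users, there is a zero-error linear scheme with uncoded caches such that, for every topology and every $p$,*

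$$R_p\le(1+\delta)\left[T_0\,x+\frac{\nu(1-m)}{\rho\gamma x^r}\right].\tag{6}$$

*Proof.* By continuity, we may assume that $x$ is rational. Give each segment $cx^\ell$ blocks of degree $\ell$ for $\ell\in[0:\ell_0]$, where $c$ makes these numbers integers. A file then has $\binom Kt c\gamma\rho\sum_{\ell\le\ell_0}a_\ell x^\ell$ symbols.

Let $\ell_0\to\infty$. Our bound on the stored fraction of the library tends to $x+\theta(x)/(\rho a(x))$, which is below $M_S/N$ by Lemma 1(c). Our bound on the normalized length of the first phase tends to $T_0x$. The normalized length of the second phase tends to

$$\frac{\nu(1-m)}{\rho\gamma}\cdot\frac{\sum_{\ell\ge0}\theta_{\ell+r}x^\ell}{a(x)}\le\frac{\nu(1-m)}{\rho\gamma x^r}.$$

A sufficiently large $\ell_0$, chosen independently of the topology, gives the claim. ∎

## IV. Successive SBS Transmissions

The bound (6) depends on the topology only through $\nu$.

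**Lemma 3.** *If $K\ge B\ln B$, then $\mathbb E[\nu]\le eK/B$.*

*Proof.* The number of users with a given server set is binomial with parameters $K$ and $1/B$. By Jensen's inequality,

$$e^{\mathbb E[\nu]}\le B\big(1+(e-1)/B\big)^K\le Be^{(e-1)K/B}.$$

Taking logarithms gives the claim. ∎

We can now state the main result.

**Theorem 4.** *Let $2\le\rho<P$, $N\ge K\ge B\ln B$, $t\in[0:K-1]$ and $M_S=N(1/\rho+\epsilon)$ with $\epsilon\ge0$. With $\Phi$ as in (2),*

$$\frac{T_0\Phi}{144\rho^2}\le T^*_{sd}\le11\,T_0\Phi.$$

The lower bound is proved in Section V.

*Proof of the upper bound.* We bound the larger quantity $PT^*_{pd}$. Since $q_p\le\nu D$, (3) and Lemma 3 give

$$PT^*_{pd}\le T_0\min\{1/\alpha,\ e(t+1)\}.\tag{7}$$

Put $\Gamma=\max\{\tau,(t+1)/(1+\epsilon D)\}$. It remains to show that $PT^*_{pd}\le4eT_0\Gamma$, as $4e<11$. This follows from (7) if $\epsilon D\le1$ or $2e\tau\ge1/\alpha$.

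Otherwise, let $x_0=\min\{2e\tau/P,\ (\epsilon/\gamma)^{1/r}\}$, which lies in $(0,1/\rho)$. Let $x\uparrow x_0$ and $\delta\downarrow0$ in (6). Using Lemma 3 and $\rho B=PD$, we get

$$PT^*_{pd}\le T_0\left[Px_0+\frac{e(t+1)}{D\gamma x_0^r}\right].\tag{8}$$

The first term in the bracket is at most $2e\Gamma$. If $\gamma x_0^r=\epsilon$, the second term is also at most $2e\Gamma$, because $\epsilon D>1$. If instead $x_0=2e\tau/P$, we use

$$D\gamma=\frac{P^r}r\prod_{i=1}^r\Big(1-\frac iP\Big)\ge\frac{P^r}r\cdot\frac{\rho!}{\rho^\rho}\ge\frac{(P/e)^r}r.$$

Then $D\gamma x_0^r\ge(2\tau)^r/r\ge\tau^r$, so the second term is at most $e\tau$. ∎

**Corollary 5.** *Under the assumptions of Theorem 4, if $\epsilon\ge(t+1)^{1-1/\rho}/D$, then*

$$\tfrac1{36}\,T_0\min\{1/\alpha,\tau\}\le T^*_{sd}\le11\,T_0\min\{1/\alpha,\tau\}.$$

*The lower bound holds even if every server stores the whole library.*

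*Proof.* Here $\Phi=\min\{1/\alpha,\tau\}$. The lower bound is Lemma 9 below. ∎

### A. Redundant MDS Storage

We now keep the storage of [2] and change only the delivery. Let $z\in[0:\rho-1]$ and $\kappa=\rho-z$. In this subsection, $\mathbb F$ is any finite field, and $g_1,\dots,g_P\in\mathbb F^\kappa$ are such that any $\kappa$ of them are linearly independent.

Each file is cut into rows of $\kappa$ symbols, so that the library is a matrix $\mathbf W$ with $\kappa$ columns. Server $p$ stores $Y_p=\mathbf Wg_p$. We call this *scalar $(P,\kappa)$ MDS storage*. A delivery is *linear* if each $X_p$ is an $\mathbb F$-linear function of $Y_p$.

**Theorem 6.** *Let $2\le\rho<P$, $N\ge K\ge B\ln B$ and $t\in[0:K-1]$. Fix any scalar $(P,\rho-z)$ MDS storage. Among zero-error schemes with linear delivery and arbitrary caches, the optimal average latency for successive transmissions is*

$$\Theta_\rho\Big(T_0\min\big\{1/\alpha,\ (t+1)^{1/(z+1)}\big\}\Big).$$

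*This order is achieved with the uncoded caches of [1], [2].*

The lower bound is proved in Section V-B.

*Proof of the upper bound.* We again bound $P\,\mathbb E[\max_pR_p]$. For $z=0$, use the scheme of [2], as in (7). Let $z\ge1$ and $\tau_z=(t+1)^{1/(z+1)}$. If each server sends $M_{\mathcal H}g_p$ for all $\mathcal H$, then $PR_p=T_0P/\kappa\le\rho T_0/\alpha$. So it suffices to achieve $O_\rho(T_0\tau_z)$ when $\tau_z\le P$.

Let $s=\lfloor\tau_z\rfloor$. Divide the rows of each $M_{\mathcal H}$ evenly into packets $M_{\mathcal H,\mathcal Q}$, indexed by the $s$-sets $\mathcal Q\subseteq[P]$. In the first phase, server $p$ sends $M_{\mathcal H,\mathcal Q}g_p$ for all $\mathcal H$ and all $\mathcal Q\ni p$. The load is $T_0s/(\kappa P)$. A user that hears $\kappa$ servers of $\mathcal Q$ then knows $M_{\mathcal H,\mathcal Q}$ for every $\mathcal H$.

For the second phase, fix $p$ and consider all pairs $(\mathcal R,\mathcal Q)$ with $|\mathcal R|=r$, $p\notin\mathcal R$ and $|\mathcal Q|=s$. Attach to each pair the list of the vectors $M_{\mathcal H,\mathcal Q}g_p$ over all $(k,\mathcal H)$ with $\mathcal Z_k=\mathcal R\cup\{p\}$ and $k\in\mathcal H$. After zero padding, each list has normalized length $\nu(1-m)/(\kappa\binom Ps)$.

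Call two pairs *compatible* if $\mathcal R\cup\mathcal Q=\mathcal R'\cup\mathcal Q'$ and $|\mathcal R\setminus\mathcal R'|\ge\kappa$. This relation is symmetric. For compatible pairs, $\mathcal R\setminus\mathcal R'\subseteq\mathcal Q'$, so any user that hears $\mathcal R$ already knows the list of $(\mathcal R',\mathcal Q')$.

Partition the pairs into classes of mutually compatible pairs, and let server $p$ send the sum of the lists in each class. Each user $k$ then obtains $M_{\mathcal H}g_p$ for all $\mathcal H\ni k$ and $p\in\mathcal Z_k$, and decodes.

To count the classes, fix a union $\mathcal U=\mathcal R\cup\mathcal Q$ of size $s+r-i$. The number of $r$-sets $\mathcal R'\subseteq\mathcal U$ with $|\mathcal R\setminus\mathcal R'|<\kappa$ is

$$\sum_{j<\kappa}\binom rj\binom{s-i}j\le2^r(s+1)^{\kappa-1}.$$

Each $\mathcal R'$ belongs to at most $\binom ri$ pairs with union $\mathcal U$. Greedy colouring therefore needs at most $2^r(s+1)^{\kappa-1}\binom ri$ classes for this union. By Vandermonde's identity, the total number of classes is at most

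$$2^r(s+1)^{\kappa-1}\binom{P+r}{s+r}\le2^r(s+1)^{\kappa-1}\Big(\frac{P+1}{s+1}\Big)^r\binom Ps.$$

Since $r-\kappa+1=z$, the second phase has load at most $\nu(1-m)(4P)^r(s+1)^{-z}$. Lemma 3 and $B\ge(P/\rho)^\rho$ now give

$$P\,\mathbb E[\max_pR_p]\le T_0\Big[s+e4^r\rho^\rho\frac{t+1}{(s+1)^z}\Big]\le(1+e4^r\rho^\rho)\,T_0\tau_z.\qquad∎$$

## V. Lower Bound

In this section, $o(F)$ refers to $F\to\infty$ with the other parameters fixed. When a bound involves only some users, the demands of the others are fixed arbitrarily. We use the fact that a binomial variable with mean $\lambda$ is at least $\lfloor\lambda\rfloor$ with probability at least $1/2$ [12].

**Lemma 7.** *Let $1\le n\le N$, and let $Y$ and $\Sigma$ be random variables. For $k\in[n]$, let $\xi^k=(\xi^k_1,\dots,\xi^k_N)$ be a random tuple that determines $Y$. Suppose that for each $\mathbf d\in[N]^n$ there is a variable $X_{\mathbf d}$ with $H(X_{\mathbf d})\le RF$ and $H(\xi^k_{d_k}\mid X_{\mathbf d},\Sigma)=o(F)$ for all $k$. Then*

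$$RF\ge\frac n{2N}H(Y\mid\Sigma)-o(F).$$

*Proof.* Let $\eta_k$ be the average of $H(\xi^1_{d_1},\dots,\xi^k_{d_k}\mid\Sigma)$ over all $\mathbf d$, with $\eta_0=0$. Averaging first over $d_k$ and using subadditivity of entropy,

$$\eta_k-\eta_{k-1}\ge\frac1N\operatorname*{avg}_{\mathbf d}H(\xi^k\mid\Sigma,\xi^1_{d_1},\dots,\xi^{k-1}_{d_{k-1}})\ge\frac{H(Y\mid\Sigma)-\eta_{k-1}}N.$$

Hence $\eta_n\ge(1-(1-1/N)^n)H(Y\mid\Sigma)\ge\frac n{2N}H(Y\mid\Sigma)$. The hypotheses give $\eta_n\le RF+o(F)$. ∎

**Lemma 8.** *Let $h\in[\rho]$ and $c\ge0$. Suppose that $\sum_{p\in\mathcal S}R_p\ge c$ whenever at least $\lfloor L\rfloor$ users satisfy $|\mathcal Z_k\cap\mathcal S|\ge h$. Then*

$$\mathbb E\Big[\sum_pR_p\Big]\ge\frac c4\min\{1/\alpha,\ (t+1)^{1/h}\}.$$

*Proof.* Let $u=\min\{P,\lceil P(t+1)^{-1/h}\rceil+h-1\}$, and fix a $u$-set $\mathcal S$. A given user satisfies the condition with probability at least $\binom uh/\binom Ph$. This equals $1$ if $u=P$, and is otherwise at least $((u-h+1)/P)^h\ge1/(t+1)$.

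The number of such users is thus binomial with mean at least $L$, so $\mathbb E[\sum_{p\in\mathcal S}R_p]\ge c/2$. Averaging over $\mathcal S$ gives $\frac uP\,\mathbb E[\sum_pR_p]\ge c/2$. Finally, $u/P\le(t+1)^{-1/h}+\alpha$. ∎

**Lemma 9.** *For any number of users $K\le N$ and any $M_S$, we have $T^*_{sd}\ge\frac1{36}T_0\min\{1/\alpha,\tau\}$.*

*Proof.* Let $n=\max\{1,\lfloor L/2\rfloor\}\le\lfloor L\rfloor$, and suppose that $n$ users satisfy $\mathcal Z_k\subseteq\mathcal S$. Apply Lemma 7 with $Y$ and each $\xi^k$ equal to the library, $\Sigma$ equal to these users' caches, and $X_{\mathbf d}=(X_p)_{p\in\mathcal S}$. Its hypothesis holds by Fano's inequality. We obtain

$$\sum_{p\in\mathcal S}R_p\ge\frac n2(1-nm).$$

If $L<4$, then $n(1-nm)=T_0/L>T_0/4$. If $L\ge4$, then $L/3\le n\le L/2$, so $n(1-nm)\ge n(1-n/L)\ge2L/9$. In both cases Lemma 8 applies with $h=\rho$ and $c=T_0/9$. ∎

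We will also use the following implication, which follows from $\tau^\rho=K/L$, $B\ge\alpha^{-\rho}$ and $4\rho\le3^\rho$:

$$K\ge B\ \text{ and }\ L<4\rho\quad\Longrightarrow\quad\alpha\tau>1/3.\tag{9}$$

### A. Limited Server Storage

The next bound charges the storage surplus once for each distinct server set, however many users share that set.

**Lemma 10.** *Fix a topology. Suppose that $n\ge1$ users hear server $p$, and that their server sets take at most $j$ distinct values. Then*

$$R_p\ge\frac n2\Big(\frac1\rho-j\rho\epsilon-nm\Big).$$

*Proof.* As $\epsilon\ge0$, we may assume that there are exactly $j$ values $\mathcal Z^1,\dots,\mathcal Z^j$. Let $n_i\ge1$ of the $n$ users have the set $\mathcal Z^i$.

Given $Y_p$, draw libraries $W^{(1)},\dots,W^{(j)}$ independently from the conditional law of the library. Each is uniform, and each produces the content $Y_p$ at server $p$. Let $\Sigma_i$ consist of the contents of the servers in $\mathcal Z^i\setminus\{p\}$ and the caches of the corresponding $n_i$ users, all computed from $W^{(i)}$. Put $\Sigma=(\Sigma_1,\dots,\Sigma_j)$.

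We have $H(\Sigma_i)\le(rM_S+n_iM_U)F$. Every file of $W^{(i)}$ can be decoded from $(Y_p,\Sigma_i)$, so $H(Y_p,\Sigma_i)\ge NF-o(F)$. By conditional independence,

$$\begin{aligned}H(Y_p\mid\Sigma)&\ge\sum_{i=1}^jH(Y_p,\Sigma_i)-(j-1)H(Y_p)-\sum_{i=1}^jH(\Sigma_i)\\&\ge\big[M_S-j(\rho M_S-N)-nM_U\big]F-o(F)\\&\ge NF\Big(\frac1\rho-j\rho\epsilon-nm\Big)-o(F).\end{aligned}$$

For each $\mathbf d$, the message $X_p$ is the same for all $j$ libraries. A user $k$ with server set $\mathcal Z^i$ decodes $W^{(i)}_{d_k}$ from $X_p$ and $\Sigma_i$. Lemma 7, with $Y=Y_p$, $X_{\mathbf d}=X_p$ and $\xi^k=W^{(i)}$, completes the proof. ∎

*Proof of the lower bound in Theorem 4.* If $\alpha\tau>1/3$, then $\Phi\le3\min\{1/\alpha,\tau\}$. If $\alpha\tau\le1/3$ and $\epsilon>1/(4\rho^2)$, then

$$\frac{t+1}{1+\epsilon D}\le4\rho^2\tau(\alpha\tau)^r\le4\rho^2\tau,$$

so $\Phi\le4\rho^2\min\{1/\alpha,\tau\}$. In both cases Lemma 9 suffices.

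By (9), we may now assume $\epsilon\le1/(4\rho^2)$ and $L\ge4\rho$. Set

$$j=\min\Big\{D,\Big\lfloor\frac1{4\rho^2\epsilon}\Big\rfloor\Big\},\qquad n=\Big\lfloor\min\Big\{\frac{jK}B,\frac L{4\rho}\Big\}\Big\rfloor,$$

with $j=D$ if $\epsilon=0$. Then $j,n\ge1$ and $j\ge D/(8\rho^2(1+\epsilon D))$.

For each server $p$, fix $j$ of the $D$ server sets that contain it. With probability at least $1/2$, at least $n$ users have one of these sets. Both $j\rho\epsilon$ and $nm$ are at most $1/(4\rho)$, so Lemma 10 then gives $R_p\ge n/(4\rho)$. Summing over $p$,

$$T^*_{sd}\ge\frac n{8\alpha}\ge\frac1{16}\min\Big\{\frac{jK}D,\frac L{4\rho\alpha}\Big\}\ge\frac{T_0}{128\rho^2}\min\Big\{\frac{t+1}{1+\epsilon D},\frac1\alpha\Big\}.$$

The quantity $\Phi$ is the larger of this last minimum and $\min\{1/\alpha,\tau\}$. Combining with Lemma 9 proves the theorem. ∎

### B. Redundant MDS Storage

*Proof of the lower bound in Theorem 6.* If $L<4\rho$, then (9) and Lemma 9 give the lower bound $T_0/(108\alpha)$. Assume $L\ge4\rho$, and let $n=\lfloor L/(4\rho)\rfloor$. Write $X_p=E_{p,\mathbf d}Y_p$ for a matrix $E_{p,\mathbf d}$ over $\mathbb F$.

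Suppose that $n$ users satisfy $|\mathcal Z_k\cap\mathcal S|\ge z+1$. Each of them has at most $\kappa-1$ servers outside $\mathcal S$. So there is a nonzero $\phi_k\in\mathbb F^\kappa$ with $\phi_k\cdot g_p=0$ for all $p\in\mathcal Z_k\setminus\mathcal S$.

Let $\xi=(\xi_1,\dots,\xi_N)$ be a uniform column vector with one entry for each row of $\mathbf W$, divided into parts according to the files. Then $H(\xi)=NF/\kappa$. On the library $\xi\phi_k^{\mathsf T}$, the servers in $\mathcal Z_k\setminus\mathcal S$ send zero, and each $p\in\mathcal S$ sends $(\phi_k\cdot g_p)E_{p,\mathbf d}\xi$.

The scheme has zero error. Hence $\xi_{d_k}$ is determined by $X_{\mathbf d}=(E_{p,\mathbf d}\xi)_{p\in\mathcal S}$ and the cache of user $k$ for the library $\xi\phi_k^{\mathsf T}$. Let $\Sigma$ collect these $n$ caches. Since $H(X_{\mathbf d})\le F\sum_{p\in\mathcal S}R_p$, Lemma 7 with $Y=\xi^k=\xi$ gives

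$$\sum_{p\in\mathcal S}R_p\ge\frac n2\Big(\frac1\kappa-nm\Big)\ge\frac n{4\rho}\ge\frac{T_0}{32\rho^2}.$$

Lemma 8 with $h=z+1$ completes the proof. ∎

## VI. Parallel SBS Transmissions

The upper bounds in Section IV were proved for $P\,\mathbb E[\max_pR_p]$. The lower bounds in Section V were proved for the smaller quantity $\mathbb E[\sum_pR_p]$. This gives the following.

**Corollary 11.** *Under the assumptions of Theorem 4,*

$$\frac{T_0\Phi}{144\rho^2P}\le T^*_{pd}\le\frac{11\,T_0\Phi}P.$$

*Corollary 5 and Theorem 6 also hold for parallel transmissions, under their respective assumptions, with all bounds divided by $P$.*

## VII. Results and Discussions

A *routing scheme* delivers each $M_{\mathcal H}$ separately. Server $p$ sends a coded fraction $y_{\mathcal H,p}\ge0$ of it, subject to $\sum_{p\in\mathcal Z_k}y_{\mathcal H,p}\ge1$ for all $k\in\mathcal H$. This class contains the scheme behind (1), the minimum-cover scheme of [2], and the linear-programming scheme of [3].

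**Lemma 12.** *For any server storage, every routing scheme satisfies*

$$\mathbb E\Big[\sum_pR_p\Big]\ge T_0\,\frac{t+1}{1+\rho\alpha t}.$$

*Proof.* Join two users of $\mathcal H$ if their server sets intersect, which has probability at most $\rho\alpha$. The sum $\sum_py_{\mathcal H,p}$ is at least the independence number of this graph.

In a random ordering, the vertices that precede all their neighbours form an independent set. So the independence number is at least $\sum_{k\in\mathcal H}1/(1+\deg k)$, which is the Caro–Wei bound. By Jensen's inequality, its mean is at least $(t+1)/(1+\rho\alpha t)$. Summing over $\mathcal H$ and dividing by $\binom Kt$ gives the claim. ∎

Fix $\rho$, and let $t+1=P\to\infty$ with $N\ge K\ge B\ln B$. The average successive latencies compare as follows.

| Server storage | Delivery | Latency divided by $T_0$ |
|---|---|---|
| Any | Routing [2], [3] | $\Omega_\rho(P)$ |
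| Scalar $(P,\rho-z)$ MDS | Best zero-error linear | $\Theta_\rho(P^{1/(z+1)})$ |
| $\epsilon=P^{1-1/\rho}/D\to0$ | Best possible | $\Theta(P^{1/\rho})$ |
| Whole library | Best possible | $\Theta(P^{1/\rho})$ |

The first two rows show that minimum covers lose an unbounded factor for $z\ge1$, even with the placement of [2]. The argument in [2, Sec. V-A] bounds one index coding problem for each server. When $z\ge1$, however, the contents of a user's $\rho$ servers are linearly dependent, and the messages of the other servers are additional side information. The result of [2] for $z=0$ is unaffected.

For a numerical example, take $P=100$, $\rho=3$, $t=99$ and $K\to\infty$, so that $\mathbb E[\nu]B/K\to1$. Then (1) is about $31.7\,T_0$. Increase the server storage by $1.5\%$, so that $\epsilon=0.005$. Theorem 2 with $x=0.07$ gives an average latency below $11.3\,T_0$ for all large $K$.

## VIII. Conclusions and Future Work

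For $2\le\rho<P$, $N\ge K\ge B\ln B$ and integer $t<K$, we determined the optimal average latency at every server capacity $M_S\ge N/\rho$, within a factor $O(\rho^2)$. The factor is an absolute constant once $\epsilon\ge(t+1)^{1-1/\rho}/D$. In the same regime, we found the order of the optimum for scalar MDS storage with zero-error linear delivery, up to factors depending on $\rho$.

Several questions remain open. Theorem 2 and Lemmas 9 and 10 hold for fewer users, but we have not shown that they match there. We do not know whether the factor $\rho^2$ can be removed, or whether nonlinear delivery can improve on Theorem 6. Our storage code also needs very large files, and its performance at moderate file sizes is unknown.
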